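# Proximal Smoothness and the Cost of Extending Lipschitz Multifunctions

Claude

*Autonomous unpublished manuscript*

Let $X$ be a nonempty closed subset of a real Hilbert space. Consider Lipschitz multifunctions $F(t,x)$ on $\mathbb R\times X$ with closed values in arbitrary Banach spaces. Let $e(\delta)$ be the optimal factor by which the Lipschitz rank grows when they are extended to the $\delta$-neighborhood of $\mathbb R\times X$. We prove that $(e(\delta)-1)/\delta\to1/r$ as $\delta\downarrow0$, where $r\in[0,\infty]$ is the radius of proximal smoothness of $X$. For every $X$ and $\delta$, the loss $e(\delta)-1$ lies between absolute multiples of $\gamma$ and $\gamma\log(1/\gamma)$, where $\gamma$ is an explicit midpoint modulus of $X$, and both orders occur. For multifunctions independent of $t$, a loss of order $\delta$ still characterizes proximal smoothness if $X$ is compact and connected, or is uniformly locally connected.

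**Keywords:** Hilbert space, proximal smoothness, reach, Lipschitz multifunction, extension, lower–$C^2$ function.

**2020 Mathematics Subject Classification:** 49J53, 54C20, 51F30.

## 1. Introduction

A Lipschitz multifunction is often given only on a constraint set $X$, although one needs it on a neighborhood. Clarke, Stern and Wolenski [4, Remark 4.9] observed that when $X$ is proximally smooth, composition with the metric projection extends it at almost no cost: on a neighborhood of width $\delta$, the rank is multiplied by at most $r/(r-\delta)$. An extension need not come from the projection, however, or from any retraction. We therefore ask what the true cost is, and what a low cost says about $X$.

We allow the multifunction to depend on time, as in a differential inclusion $\dot x\in F(t,x)$, and measure its rank jointly in $(t,x)$. If $e(\delta)$ is the optimal factor over all Banach targets, then for every nonempty closed $X$,

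$$\lim_{\delta\downarrow0}\frac{e(\delta)-1}{\delta}=\frac1{r(X)},\tag{1.1}$$

where $r(X)$ is the radius of proximal smoothness, or reach. So no extension procedure beats the projection to first order. This is already true for single-valued maps into normed spaces of dimension at most seven.

For arbitrary closed sets, the cost is governed by

$$\gamma(\delta):=\sup\left\{\frac{h\min\{h,\delta\}}{\|x-y\|^2}:\ x,y\in X,\ x\ne y,\ h=d_X\Big(\frac{x+y}2\Big)\right\}.\tag{1.2}$$

We show that

$$c\,\gamma(\delta)\le e(\delta)-1\le C\,\gamma(\delta)\log\frac1{\gamma(\delta)}\tag{1.3}$$

with absolute constants, and that neither order can be improved. In particular, $e(\delta)\to1$ exactly when $d_X((x+y)/2)=o(\|x-y\|)$ uniformly on $X$. Some such sets are not Lipschitz retracts of any neighborhood.

Earlier work has mainly sought bounds valid for all domains. Bressan and Cortesi [3] showed that the rank cannot always be preserved, even for compact convex values. For bounded closed convex values, Przesławski and Yost [13] obtained the factor $8$, improving on Isbell and Lindenstrauss. Kovalev [7] recently found the sharp factor $2\mathrm e\approx5.44$ for arbitrary metric domains; his paper also gives the history. These bounds do not depend on $X$ or $\delta$, and so do not decide when the factor approaches one. On the geometric side, Poliquin, Rockafellar and Thibault [12] and Balashov [2] deduce proximal smoothness from regularity of the metric projection. In (1.1), nothing is assumed about closest points. We know of no earlier form of (1.1) or (1.3).

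Section 2 fixes notation, and section 3 develops the tools for (1.3). Formula (1.1) is proved in section 4, and (1.3) in section 5. Section 6 treats multifunctions independent of time and relates the results to the lower–$C^2$ property.

An informal picture explains the role of time. A runner moves near $X$ at unit speed. A follower, who is only slightly faster, must meet the runner whenever the runner touches $X$, and may take shortcuts along chords of $X$. If $X$ has a gap, the follower can wait in the middle of it. In $\mathbb R\times X$ this fails, since the runner can set off along the time axis. The follower must stay close to the set, and so pays for its bottlenecks as well as its curvature.

## 2. Preliminaries

Throughout, $X$ is a nonempty closed subset of a real Hilbert space $H$, with distance function $d_X$. Put $X(\delta):=\{d_X\le\delta\}$ for $0<\delta\le\infty$. The space $\mathbb R\times H$ carries the Hilbert product norm.

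The set $X$ is *proximally smooth of radius $r$* if $d_X$ is $C^1$ on $\{0<d_X<r\}$. Let $r(X)$ be the supremum of such $r$, or $0$ if there is none. A vector $\zeta$ belongs to the proximal normal cone $N_X^P(x)$ if, for some $M>0$,

$$\langle\zeta,a-x\rangle\le M\|a-x\|^2\qquad\forall a\in X.\tag{2.1}$$

We use the following facts from [4, sections 2 and 4]. The points that have a closest point in $X$ are dense in $H$. If $X$ is proximally smooth of radius $r$, then (2.1) holds with $M=\|\zeta\|/(2r)$, and for $\delta<r$ the projection $\operatorname{proj}_X$ is single-valued and Lipschitz of rank $r/(r-\delta)$ on $X(\delta)$. (The proof given there for the open tube also covers points of $X$.)

The next criteria are known; see [12], [14]. We include short proofs.

**Lemma 2.1.**

(1) *$X$ is proximally smooth of radius $r$ if*

$$\langle\zeta-\zeta',x'-x\rangle\le\|x'-x\|^2/r\tag{2.2}$$

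*whenever $x,x'\in X$ and $\zeta\in N_X^P(x)$, $\zeta'\in N_X^P(x')$ have norm at most $1$.*

(2) *$X$ is proximally smooth if and only if, for some $C>0$, one has $d_X((x+y)/2)\le C\|x-y\|^2$ for all $x,y\in X$.*

**Proof.** (1) Let $s<r$, and let $u,u'\in X(s)$ have closest points $x,x'$. Applying (2.2) to $(u-x)/s$ and $(u'-x')/s$ gives $(1-s/r)\|x-x'\|\le\|u-u'\|$. By density and completeness, $\operatorname{proj}_X$ is defined, single-valued and continuous on $\{d_X<r\}$. The increment of $d_X^2$ from $u$ to $u'$ lies between those of $\|\cdot-x'\|^2$ and $\|\cdot-x\|^2$. Hence $d_X^2$ has the continuous derivative $2(u-\operatorname{proj}_X(u))$.

(2) Let $X$ be proximally smooth of radius $r$. Put $m=(x+y)/2$ and $h=d_X(m)\le t=\|x-y\|/2$. If $0<h<r$, average (2.1) at $\operatorname{proj}_X(m)$ over $a=x,y$ to get $h\le(h^2+t^2)/(2r)\le t^2/r$. If $h\ge r$, then $h\le t^2/r$ as well.

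Conversely, let $\zeta\in N_X^P(x)$ with $\|\zeta\|\le1$, and let $y_0\in X$. Put $\ell_j=\|y_j-x\|$, and choose $y_{j+1}\in X$ within $2C\ell_j^2$ of $(x+y_j)/2$. If $\ell_0\le1/(20C)$, then $\ell_{j+1}\le0.6\,\ell_j$ and

$$\langle\zeta,y_j-x\rangle\le2\langle\zeta,y_{j+1}-x\rangle+4C\ell_j^2.$$

Iterating and using (2.1), we obtain $\langle\zeta,y_0-x\rangle\le20C\ell_0^2$. This is trivial for larger $\ell_0$. Thus (2.2) holds with $1/r=40C$. □

A *multifunction* always has nonempty closed values in a real Banach space $E$. It has *rank $L$* if $\operatorname{dist}(v,F(y'))\le L\|y-y'\|$ for all $y,y'$ and all $v\in F(y)$.

Define $e(\delta)$ as the infimum of those $L\ge1$ such that, for every $E$, every multifunction of rank $1$ on $\mathbb R\times X$ extends to one of rank $L$ on $\mathbb R\times X(\delta)$. We also use three variants, each at most $e(\delta)$:

- $e_{\rm sv}(\delta)$, where $F$ is single-valued and $\dim E\le7$ (the extension may be multivalued);
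- $e_{\mathbb R}(\delta)$, where $E=\mathbb R$;
- $e_{\rm aut}(\delta)$, where $F$ is given on $X$ and is extended to $X(\delta)$.

If the relevant constant is less than $L$, there is an extension $G$ of rank less than $L$. For all $w,w'$ and $v\in G(w)$ there is then $v'\in G(w')$ with $\|v-v'\|\le L\|w-w'\|$.

Finally, $0\le\gamma(\delta)\le1/4$, and $\gamma(\delta)=0$ exactly when $X$ is convex. (We set $\gamma=0$ for a singleton.)

## 3. General results

We first show that to extend multifunctions, it suffices to move points much closer to $X$. One need not move them onto $X$.

**Proposition 3.1.** *Let $\sigma>0$. Suppose that $P:X(\delta)\to H$ has rank $K\ge1$, fixes each point of $X$, and satisfies $d_X(P(u))<\sigma^2d_X(u)$ for $u\notin X$. Then every multifunction $F$ of rank $1$ on $X$ extends to $X(\delta)$ with rank $(1+\sigma)^3K$.*

**Proof.** Put $A=1+\sigma$ and $\beta=\sigma(1+\sigma)(2+\sigma)$, and define

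$$\Phi(u,v)=\inf_{x\in X}\big\{\operatorname{dist}(v,F(x))+A\|P(u)-x\|\big\},\qquad G(u)=\{v:\Phi(u,v)\le\beta d_X(u)\}.$$

The set $G(u)$ is closed. For $u\in X$ we have $\Phi(u,v)=\operatorname{dist}(v,F(u))$, so $G(u)=F(u)$. We claim that $G(u)$ is nonempty and

$$\operatorname{dist}(v,G(u))\le\big(\Phi(u,v)-\beta d_X(u)\big)_+.\tag{3.1}$$

We may assume $d=d_X(u)>0$. Choose $x_0\in X$ with $\|P(u)-x_0\|\le\sigma^2d$. Call $x\in X$ *near* if $A\|P(u)-x\|\le\beta d$; thus $x_0$ is near. If $x$ is not near, then $(A-1)\|P(u)-x\|\ge(1+A)\sigma^2d$, and so

$$\begin{aligned}\operatorname{dist}(v,F(x_0))+A\|P(u)-x_0\|&\le\operatorname{dist}(v,F(x))+\|P(u)-x\|+(1+A)\sigma^2d\\&\le\operatorname{dist}(v,F(x))+A\|P(u)-x\|.\end{aligned}$$

The infimum may therefore be restricted to near points. For near $x$, the set $G(u)$ contains the closed ball of radius $\beta d-A\|P(u)-x\|$ about each point of $F(x)$. This proves the claim.

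By (3.1), $G$ has rank $AK+\beta\le(1+\sigma)^3K$. □

Taking $P$ to be the identity near $\mathbb R\times X$ and letting $\sigma\downarrow1$ gives $e(\delta)\le8$, the constant found in [13] for convex values. The construction preserves boundedness of the values. It preserves convexity if we pass to closed convex hulls, which does not increase the rank.

To construct $P$, we pass from midpoints to arbitrary averages. The conclusion is a form of Michael's paraconvexity [10], and the use of independent copies is in the spirit of Maurey's empirical method. All random vectors below take finitely many values, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Lemma 3.2.** *Suppose that $0<\gamma=\gamma(\delta)\le80^{-2}$, and put $\omega(V)=\sqrt{\gamma V}+\gamma V/\delta$. Every $X$-valued random vector $Z$ satisfies $d_X(\mathbb EZ)\le800\,\omega(\operatorname{Var}Z)$.*

**Proof.** Let $\Lambda$ be the best constant in place of $800$. It is finite, because $d_X(\mathbb EZ)\le\sqrt{\operatorname{Var}Z}$. Let $m=\mathbb EZ$, $V=\operatorname{Var}Z>0$ and $R=\delta/(80\gamma)$. If $V\ge R^2/100$, then $d_X(m)\le10V/R\le800\,\omega(V)$. So assume $V<R^2/100$.

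Let $Z'$ be an independent copy of $Z$, and put $\bar Z=(Z+Z')/2$ and $\ell=\|Z-Z'\|$. Then

$$\operatorname{Var}\bar Z=V/2,\qquad\mathbb E\ell^2=2V,\qquad\mathbb P(\ell>R)\le2V/R^2\le1/50.$$

Define an $X$-valued $Z_1$ as follows. When $\ell\le R$, use (1.2) to choose it with

$$\|Z_1-\bar Z\|\le2\big(\sqrt\gamma\,\ell+\gamma\ell^2/\delta\big)\le\ell/20.$$

When $\ell>R$, let $Z_1$ be a fixed $z_*\in X$ with $\|z_*-m\|^2\le V$. Then

$$\operatorname{Var}Z_1\le\mathbb E\|Z_1-m\|^2\le\big(\sqrt{V/2}+\sqrt{2V}/20\big)^2+V/50\le0.64\,V.$$

Since $\mathbb E\|\bar Z-z_*\|^2\le3V/2$, the Cauchy–Schwarz inequality gives

$$\|\mathbb EZ_1-m\|\le2\sqrt{2\gamma V}+4\gamma V/\delta+\sqrt3\,V/R\le160\,\omega(V).$$

Hence $d_X(m)\le(160+0.8\Lambda)\,\omega(V)$. We conclude that $\Lambda\le\max\{800,\,160+0.8\Lambda\}$, so $\Lambda\le800$. □

The next map is a relaxed projection, related to the regularizations of Lasry and Lions [8] and Zhang [15].

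**Proposition 3.3.** *Suppose that $0<\gamma=\gamma(\delta)\le10^{-7}$, and put $\lambda=4\cdot10^6\gamma$. There is a map $P_0:H\to H$ of rank $1/(1-\lambda)$ which fixes each point of $X$ and satisfies $d_X(P_0(u))\le d_X(u)/2$ on $X(\delta)$.*

**Proof.** Let $\varphi$ be the lower semicontinuous hull of the convex function

$$m\mapsto\inf\{\mathbb E\|Z\|^2:\ Z\text{ is }X\text{-valued},\ \mathbb EZ=m\}.$$

Then $\nu=\varphi-\|\cdot\|^2$ is nonnegative and vanishes on $X$. Passing to limits in Lemma 3.2 gives $d_X(m)\le800\,\omega(\nu(m))$ wherever $\nu$ is finite.

Let $P_0(u)$ be the minimizer over $m$ of

$$\|u-m\|^2+\lambda\nu(m)=(1-\lambda)\Big\|m-\frac u{1-\lambda}\Big\|^2+\lambda\varphi(m)+\text{const}.$$

Proximal mappings of proper lower semicontinuous convex functions are well defined and nonexpansive [11], so $P_0$ has rank $1/(1-\lambda)$. The minimum is at most $d^2$, where $d=d_X(u)$. Thus $P_0$ fixes each point of $X$, and for $d\le\delta$,

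$$d_X(P_0(u))\le800\,\omega(d^2/\lambda)\le800\Big(\frac1{2000}+\frac1{4\cdot10^6}\Big)d\le\frac d2.\qquad\square$$

The last lemma of this section goes in the opposite direction, and makes the follower of section 1 precise. Trees appear as test domains in [5] and [7]; here a tree serves as the target.

**Lemma 3.4.** *Let $Y$ be a nonempty closed subset of a Hilbert space, and let $w$ be a point of that space. Suppose that every multifunction of rank $1$ on $Y$ extends to $Y\cup\{w\}$ with rank $L$.*

(1) *There are $a,b\in Y$ and $p\in[a,b]$ such that*

$$\|p-y\|\le\min_{c\in\{a,b\}}\big(\|p-c\|+\|c-y\|\big)\le L\|w-y\|\qquad\forall y\in Y.\tag{3.2}$$

(2) *If $Y=\mathbb R\times X$, $w=(0,u)$ and $1<L\le2$, then the $H$-component $q$ of $p$ satisfies*

$$d_X(q)\le3(L^2-1)^{1/4}d_X(u).$$

**Proof.** (1) Fix $y_0\in Y$. Form a metric tree whose vertices are the finite strings $(y_0,\dots,y_n)$ in $Y$ with consecutive entries distinct. Join each such string to each $(y_0,\dots,y_n,y)$ by an edge of length $\|y-y_n\|$. Let $\mathcal T$ be the completion. Sending a string to its last entry, and interpolating linearly on edges, defines a nonexpansive map $\pi$ on $\mathcal T$.

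Embed $\mathcal T$ isometrically in a Banach space $E$. Complete metric trees are hyperconvex [6], so there is a nonexpansive retraction $\rho:E\to\mathcal T$ by [1]. Let $F(y)$ be the closure of the set of strings ending in $y$. Appending one entry to a string shows that $F$ has rank $1$.

Take $v$ in the value at $w$ of an extension, and put $p=\pi(\rho(v))$. Then $\operatorname{dist}(\rho(v),F(y))\le L\|w-y\|$ for all $y\in Y$. If $\rho(v)$ lies on an edge, let $a,b$ be the images under $\pi$ of its ends. Every path from $\rho(v)$ to a vertex passes through one of these ends, so (3.2) follows. Otherwise $\rho(v)$ is a limit of vertices. Then $p\in Y$, and we take $a=b=p$.

(2) By (3.2) we may assume $u\notin X$. Let $x\in X$, $s=\|u-x\|$ and $\tau=s/\sqrt{L^2-1}$. Let $c_\pm$ attain the minimum in (3.2) for $y=(\pm\tau,x)$. The polygonal path

$$(-\tau,x),\ c_-,\ p,\ c_+,\ (\tau,x)$$

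has length at most $2L\sqrt{\tau^2+s^2}=2\tau+\varepsilon$, where $\varepsilon=2s\sqrt{L^2-1}$. A side of length $l$ with time increment $t$ has excess $l-t\ge0$, and the excesses sum to at most $\varepsilon$.

If $c_-=c_+$, it follows that $d_X(q)\le\|p-c_+\|\le\varepsilon/2$. Otherwise both $a$ and $b$ occur on the path. By (3.2) with $y=(0,x)$, one of the two sides at $p$ then has length $l\le Ls$. Its $H$-component has squared norm $(l-t)(l+t)\le2Ls\varepsilon$.

In either case $d_X(q)\le3(L^2-1)^{1/4}s$. Take the infimum over $x$. □

## 4. The radius of proximal smoothness

We now prove the converse to the observation in [4], with no loss in the radius.

**Theorem 4.1.** *For $0<r<\infty$, the following are equivalent:*

(a) *$X$ is proximally smooth of radius $r$.*

(b) *$e(\delta)\le r/(r-\delta)$ for all $\delta\in(0,r)$.*

(c) *$\liminf_{\delta\downarrow0}\,(e_{\rm sv}(\delta)-1)/\delta\le1/r$.*

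**Proof.** (a) $\Longrightarrow$ (b): Extend $F$ by $F(t,\operatorname{proj}_X(u))$.

(b) $\Longrightarrow$ (c): This follows from $e_{\rm sv}\le e$.

(c) $\Longrightarrow$ (a): We verify (2.2). It suffices to do so for every smaller radius, so we may assume that

$$e_{\rm sv}(\delta)<L:=1+\delta/r$$

along a sequence $\delta\downarrow0$. Only such $\delta$ are considered below.

Fix $x\ne x'$ and $\zeta,\zeta'$ as in (2.2), and let $M$ be valid in (2.1) for both normals. Put $D=\|x'-x\|$ and $\xi=(x'-x)/D$. We must show that

$$\langle\zeta-\zeta',\xi\rangle\le D/r.\tag{4.1}$$

A normal whose contribution to the left side is not positive may be replaced by $0$. So assume that $\zeta=0$ or $\langle\zeta,\xi\rangle>0$, and that $\zeta'=0$ or $\langle\zeta',\xi\rangle<0$.

*Step 1: a nearly extremal pair.* Put $Y=\mathbb R\times X$. For $s\in(0,D/4)$ let

$$W=\{y\in Y:\|y-(0,x)\|\le s\}\ \text{ if }\zeta\ne0,\qquad W=\{(0,x)\}\ \text{ if }\zeta=0.$$

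Define $W'$ in the same way from $x'$ and $\zeta'$.

If $\zeta\neq0$, then $\xi$ is a positive multiple of $\zeta$ plus a vector of norm less than $1$. The same holds for $-\xi$ and $\zeta'$. By (2.1), we can fix $s$ and $\alpha<1$ so that

$$\|a'-a\|\ge\langle\xi,a'-a\rangle\ge D-\alpha\big(\|a-x\|+\|a'-x'\|\big)\tag{4.2}$$

whenever $(0,a)\in W$ and $(0,a')\in W'$.

Fix $T$ with $0<T\le(1-\alpha)s/6$. On $\mathbb R\times H$, put

$$k(y)=\tfrac12\big(\|y-(T,x)\|+\|y-(-T,x)\|\big),$$

and define $k'$ likewise from $x'$. Let

$$\Psi(y,y')=k(y)+\|y-y'\|+k'(y'),\qquad b=\inf_{W\times W'}\Psi\in[2T,\,D+2T].$$

Setting both time coordinates to zero does not increase $\Psi$. So for each $\delta$ with $\delta^2\le T$, there are $(0,z)\in W$ and $(0,z')\in W'$ at which $\Psi\le b+\delta^2$. Since $k(0,z)=\sqrt{T^2+\|z-x\|^2}$, and similarly for $k'$, (4.2) gives

$$\|z-x\|+\|z'-x'\|\le\frac{3T}{1-\alpha}\le\frac s2.\tag{4.3}$$

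Put $w=(0,z+\delta\zeta)$ and $w'=(0,z'+\delta\zeta')$. Both points lie in $\mathbb R\times X(\delta)$. By (2.1),

$$k(w)\le k(0,z)+\delta M\|z-x\|+\delta^2/(2T),$$

and similarly for $k'(w')$. By (4.3), the unit vector in the direction of $z'-z$ differs from $\xi$ by at most a constant times $T$. Expanding $\|w-w'\|$, we obtain

$$\Psi(w,w')\le b-\delta\langle\zeta-\zeta',\xi\rangle+C_1T\delta+O(\delta^2).\tag{4.4}$$

Here $C_1$ is independent of $T$ and $\delta$, while the last term may depend on $T$.

*Step 2: the test map.* Define $f=k$ on $W$ and $f=b-k'$ on $W'$. For $y\in W$ and $y'\in W'$, the definition of $b$ gives $f(y')-f(y)\le\|y-y'\|$. Also $f(y)-f(y')\le2s\le\|y-y'\|$. Thus $f$ has rank $1$, and we extend it to $Y$ with rank $1$ by McShane's theorem [9].

Let $\tau=\sqrt\delta$, with $\delta$ so small that $\tau\le s/8$. The function

$$\chi(y)=\big(\tau-\|y-(\tau,z)\|\big)_+-\big(\tau-\|y-(-\tau,z)\|\big)_+$$

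has rank $1$. Define $\chi'$ likewise from $z'$.

Let $\mathcal V$ be the space of functions on $Y$ spanned by the constants, by $f,\chi,\chi'$, and by the four distance functions occurring in $k$ and $k'$. Norm $\mathcal V/\mathbb R$ by the least Lipschitz rank, and let $E$ be its dual. Then $\dim E\le7$. After a translation, $E$ is the set of linear functionals $\mu$ on $\mathcal V$ with $\mu(1)=1$. The map sending $y\in Y$ to evaluation at $y$ has rank $1$.

Extending this map gives functionals $\mu$ and $\mu'$, in the values at $w$ and $w'$, such that

$$\mu(g)\le g(y)+L\|w-y\|,\qquad\mu'(g)\le g(y)+L\|w'-y\|,\qquad\mu'(g)-\mu(g)\le L\|w-w'\|\tag{4.5}$$

for all $y\in Y$ and all $g\in\mathcal V$ of rank $1$. In particular, $\mu(k)\le Lk(w)$ and $\mu'(k')\le Lk'(w')$.

*Step 3: localization.* We claim that

$$\mu(f-k)\le O(\delta^{3/2}),\qquad\mu'(b-k'-f)\le O(\delta^{3/2}).\tag{4.6}$$

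If $\zeta=0$, then $\mu$ is evaluation at $(0,x)$, and $\mu(f-k)=0$.

If $\zeta\ne0$, the functions $g_\pm=\pm\chi+(f-k)/4$ have rank $1$ on $Y$. This is clear for two points of $W$, and for two points where $\chi$ vanishes. In the remaining case, $\chi(y)\ne0$ and $y'\notin W$. Then (4.3) gives $y\in W$ and $\|y-y'\|\ge s/2-2\tau\ge2\tau$, so

$$|g_\pm(y)-g_\pm(y')|\le\tau+\tfrac12\|y-y'\|\le\|y-y'\|.$$

Now $g_\pm(\mp\tau,z)=-\tau$. Apply (4.5) at these two points and average:

$$\tfrac14\,\mu(f-k)\le L\sqrt{\tau^2+\delta^2}-\tau=O(\delta^{3/2}).$$

The second estimate in (4.6) follows in the same way, using $\chi'$.

*Step 4: conclusion.* By (4.5) and (4.6),

$$\begin{aligned}b&=\mu'(b-k'-f)+\mu'(k')+\big(\mu'(f)-\mu(f)\big)+\mu(k)+\mu(f-k)\\&\le L\,\Psi(w,w')+O(\delta^{3/2}).\end{aligned}$$

Insert (4.4), cancel $b$, divide by $\delta$, and let $\delta\downarrow0$. This gives

$$\langle\zeta-\zeta',\xi\rangle\le(D+2T)/r+C_1T.$$

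Letting $T\downarrow0$ proves (4.1). □

**Corollary 4.2.** *Formula (1.1) holds for every nonempty closed $X$, with $1/0=\infty$ and $1/\infty=0$. It also holds with $e_{\rm sv}$ in place of $e$.*

**Proof.** Apply (a) $\Longrightarrow$ (b) for $r<r(X)$, and (c) $\Longrightarrow$ (a) for $r>r(X)$. □

**Remark 4.3.** Composition with the projection creates no new values. Hence (1.1) also holds if both $F$ and its extension must be single-valued, or must have compact convex values, with $E$ ranging over the finite-dimensional normed spaces.

## 5. Arbitrary closed sets

The next estimate holds at every scale, including $\delta=\infty$. We read $0\cdot\log(1/0)$ as $0$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every nonempty closed $X\subseteq H$ and every $\delta\in(0,\infty]$,*

$$\frac{\gamma(\delta)}{3000}\le e(\delta)-1\le C\,\gamma(\delta)\log\frac1{\gamma(\delta)}.$$

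**Proof.** Write $\gamma=\gamma(\delta)$. We begin with the upper bound. If $\gamma=0$, then $X$ is convex and the projection gives $e(\delta)=1$. If $10^{-7}<\gamma\le1/4$, use $e(\delta)\le8$.

Otherwise, let $n$ be the least integer with $2^{-n}<\gamma^2$. The map $P_0$ of Proposition 3.3 sends $X(\delta)$ into itself. Apply Proposition 3.1 to $\mathbb R\times X$, with $P(t,u)=(t,P_0^n(u))$ and $\sigma=\gamma$. This gives

$$e(\delta)\le(1+\gamma)^3(1-\lambda)^{-n}\le\exp(3\gamma+2n\lambda).$$

The exponent is at most an absolute multiple of $\gamma\log(1/\gamma)$, and in particular is bounded. The upper bound follows.

For the lower bound, let $L>e(\delta)$. We show that $L^2-1\ge\gamma/324$. Since $\gamma\le1/4$, we may assume $L^2-1\le6^{-4}$.

Let $x,y\in X$ have midpoint $m$, with $h=d_X(m)>0$. Put $t=\|x-y\|/2\ge h$ and $\eta=\min\{h,\delta\}$. For $z\in X$, take $u\in[z,m]$ with $\|u-z\|=\eta$. Lemma 3.4 gives $q\in H$ with

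$$d_X(q)\le\eta/2,\qquad\|q-x\|\le L\|u-x\|,\qquad\|q-y\|\le L\|u-y\|.$$

By the parallelogram law,

$$(h-\eta/2)^2+t^2\le\|q-m\|^2+t^2\le L^2\big(\|u-m\|^2+t^2\big).$$

Let $\|z-m\|\to h$, so that $\|u-m\|\to h-\eta$. Then

$$h\eta/4\le(h-\eta/2)^2-(h-\eta)^2\le2t^2(L^2-1).$$

Thus $\gamma\le2(L^2-1)$ in this case. Altogether $e(\delta)^2-1\ge\gamma/324$, and $e(\delta)+1\le9$ completes the proof. □

The multifunction behind this lower bound has nonconvex values in a large space. The next lemma shows that subsets of the real line already suffice for the qualitative conclusions and for the sharpness of the logarithm.

**Lemma 5.2.** *Let $h>0$, and let $x,y\in X$ satisfy $[x,y]\subseteq X(h)$. Suppose that $g:X\to\mathbb R$ has rank $2$, and that $|g(a)-g(a')|\le\|a-a'\|$ whenever $\|a-a'\|\le3h/2$. If $e_{\mathbb R}(h)<L\le5/4$, then*

$$g(y)-g(x)\le\sqrt{1+100(L^2-1)}\;\|x-y\|.$$

**Proof.** Put $f(t,a)=(\sqrt{99}\,t+g(a))/10$ and $F=f+3h\mathbb Z$. Any two values of $F$ are within Hausdorff distance $3h/2$. Together with the hypothesis on $g$, this shows that $F$ has rank $1$. Let $G$ be an extension of rank less than $L$.

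Fix $T>0$. Subdivide the segment from $(0,x)$ to $(T,y)$ by points $w_0,\dots,w_n$ with mesh at most $\varepsilon$. Starting from $v_0=f(0,x)$, choose $v_i\in G(w_i)$ with $|v_{i+1}-v_i|\le L\|w_{i+1}-w_i\|$.

Choose $y_i\in\mathbb R\times X$ with the same time coordinate as $w_i$ and with $\|y_i-w_i\|\le h+\varepsilon$. Take $y_0=w_0$ and $y_n=w_n$. There are integers $j_i$ with

$$|v_i-f(y_i)-3hj_i|\le L\|w_i-y_i\|.$$

Consequently

$$3h\,|j_{i+1}-j_i|\le2Lh+0.4h+O(\varepsilon)\le2.9h+O(\varepsilon).$$

For small $\varepsilon$ we get $j_n=j_0=0$, and so $f(T,y)-f(0,x)\le L\sqrt{T^2+\|x-y\|^2}$. Optimizing over $T$ gives the assertion. □

**Corollary 5.3.** *The following are equivalent:*

(a) *$e(\delta)\to1$ as $\delta\downarrow0$.*

(b) *$e_{\mathbb R}(\delta)\to1$ as $\delta\downarrow0$.*

(c) *$d_X((x+y)/2)=o(\|x-y\|)$ as $\|x-y\|\to0$, uniformly in $x,y\in X$.*

*Moreover, $X$ is proximally smooth if and only if $e_{\mathbb R}(\delta)=1+O(\delta)$ as $\delta\downarrow0$.*

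**Proof.** If $d_X((x+y)/2)\le\varepsilon\|x-y\|$ whenever $\|x-y\|\le\ell_0$, then $\gamma(\delta)\le\max\{\varepsilon^2,\delta/(2\ell_0)\}$. So (c) implies (a) by Theorem 5.1. Clearly (a) implies (b).

Now let $x,y\in X$ and $\ell=\|x-y\|$. Suppose that $h=\max_{[x,y]}d_X>0$ is attained at $u$. Let $g(a)$ be the infimum of the lengths of paths in $\mathbb R\times H$ from $(0,x)$ to $(0,a)$ that avoid the open ball of radius $h/2$ about $(0,u)$.

Replacing a chord of this ball by an arc shows that $g$ has rank $\pi/2$ on $X$. A segment of length at most $3h/2$ with ends in $\{0\}\times X$ misses the ball, so Lemma 5.2 applies. Every admissible path from $(0,x)$ to $(0,y)$ crosses the hyperplane through $(0,u)$ orthogonal to $(0,y-x)$. Hence $g(y)\ge\sqrt{\ell^2+h^2}$. Therefore

$$h^2\le100\big(e_{\mathbb R}(h)^2-1\big)\ell^2\qquad\text{whenever }e_{\mathbb R}(h)<5/4.$$

Since $h\le\ell/2$, this shows that (b) implies (c). If $e_{\mathbb R}(\delta)=1+O(\delta)$, it gives $h\le C\ell^2$ for small $\ell$, and hence for all $\ell$ after enlarging $C$. The last assertion follows from Lemma 2.1 and Theorem 4.1. □

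**Remark 5.4.**

(1) *The lower order in Theorem 5.1 is attained.* For a circle of radius $r$ and $\delta\le r/2$, antipodal points give $\gamma(\delta)\ge\delta/(4r)$. Hence $e(\delta)-1\le2\delta/r\le8\gamma(\delta)$.

(2) *The logarithm is necessary, even for $H=\mathbb R^2$ and $E=\mathbb R$.* Let $\varepsilon=2^{-N}$, and let $X$ be the graph of

$$\psi(s)=\varepsilon\sum_{j=0}^{N-1}2^{-j}\sin(2^js).$$

The inequality

$$\sum_{j\ge0}2^{-j}\big(1-\cos(2^jt)\big)\le\sum_{j\ge0}\min\{2^{1-j},\,2^{j-1}t^2\}\le4|t|\tag{5.1}$$

gives $\gamma(\delta)\le4\varepsilon^2$ for all $\delta$. Also $|\psi|\le2\varepsilon$, $|\psi'|\le1/2$ and $|\psi''|\le1$. So Lemma 5.2 applies with $x=(0,0)$, $y=(2\pi,0)$, $h=2\varepsilon$, and $g$ equal to $\cos(3\varepsilon)$ times signed arclength.

Since $\int_0^{2\pi}\psi'^2=\pi N\varepsilon^2$, we have

$$g(y)-g(x)\ge2\pi\cos(3\varepsilon)\,(1+N\varepsilon^2/6).$$

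For large $N$ it follows that

$$e_{\mathbb R}(2\varepsilon)-1\ge cN\varepsilon^2\ge c'\,\gamma(2\varepsilon)\log\frac1{\gamma(2\varepsilon)},$$

with absolute constants $c,c'>0$.

(3) *No Lipschitz retraction need exist.* Let $X$ be the graph of $\sum_{j\ge1}j^{-1/2}2^{-j}\sin(2^js)$. Applying (5.1) to the tails of the series verifies condition (c) of Corollary 5.3, so $e(\delta)\to1$. The function has unbounded variation on $[0,2\pi]$, because a lacunary Fourier–Stieltjes series has square-summable coefficients [16, Chapter V]. A Lipschitz retraction of a neighborhood onto $X$ would turn a polygonal path into a rectifiable path in $X$ from $(0,0)$ to $(2\pi,0)$, which is impossible.

## 6. Autonomous multifunctions and the lower–$C^2$ property

The upper bounds above apply to $e_{\rm aut}$, but the lower bounds can fail. Indeed, $e_{\rm aut}\equiv1$ for every closed $X\subseteq\mathbb R$. To see this, fix $L>1$. On a bounded gap $(a,b)$, assign to $(1-s)a+sb$ the closure of

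$$\{(1-s)v+sv':\ v\in F(a),\ v'\in F(b),\ \|v-v'\|\le L(b-a)\},$$

and extend by constants on unbounded gaps. The result has rank $L$.

A connectedness hypothesis restores the characterization of proximal smoothness, although we do not claim the exact limit (1.1) in this setting. Call $X$ *uniformly locally connected* if, for each $R>0$, there is $\varepsilon>0$ such that any two points of $X$ within distance $\varepsilon$ lie in a connected subset of $X$ of diameter at most $R$.

**Theorem 6.1.** *Suppose that $X$ is uniformly locally connected, or that $X$ is compact and connected. Then $X$ is proximally smooth if and only if $e_{\rm aut}(\delta)=1+O(\delta)$ as $\delta\downarrow0$.*

**Proof.** Necessity follows from Theorem 4.1. For sufficiency, suppose that $e_{\rm aut}(\delta)<1+\kappa\delta$ for small $\delta$, but that $X$ is not proximally smooth. By Lemma 2.1 there are $x_n,y_n\in X$, with midpoints $m_n$, such that $h_n=d_X(m_n)$ and $\ell_n=\|x_n-y_n\|$ satisfy $h_n/\ell_n^2\to\infty$. Since $h_n\le\ell_n/2$, both tend to $0$.

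Apply Lemma 3.4(1) with $Y=X$, $w=m_n$ and $L=1+\kappa h_n$, obtaining $p_n\in[a_n,b_n]$. The parallelogram law gives

$$\|p_n-m_n\|^2\le(L^2-1)\ell_n^2/4=o(h_n^2).$$

So $d_X(p_n)\ge(1-o(1))h_n$. In particular, $p_n$ lies strictly between $a_n$ and $b_n$ for large $n$.

Fix $0<R<\min\{1/(100\kappa),\operatorname{diam}X\}$, and let $z\in X$ satisfy $\|z-m_n\|\le R$. By (3.2), some $c\in\{a_n,b_n\}$ satisfies

$$\Big\langle c-p_n,\frac{z-p_n}{\|z-p_n\|}\Big\rangle\ge\|z-p_n\|-\|z-c\|\ge\|c-p_n\|-(0.01+o(1))h_n.$$

For large $n$, all such $z$ therefore lie in two opposite closed cones of half-angle $12^\circ$ with vertex $p_n\notin X$. The points $x_n$ and $y_n$ lie in different cones, because $\|p_n-m_n\|=o(\ell_n)$. This contradicts uniform local connectedness.

Suppose instead that $X$ is compact and connected. Pass to a subsequence with $m_n\to z_0\in X$. Let $K$ and $S$ be the intersections of $X$ with the closed ball and the sphere of radius $R/2$ about $z_0$. Connectedness gives $S\ne\emptyset$.

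For large $n$, the cones split $K$ into disjoint compact sets $A_n$ and $A_n'$. Label them so that $A_n$ contains a fixed point of $S$. Since $p_n\to z_0$, two points of $S$ lie in the same part exactly when their distance is less than $R/2$. Thus $A_n\cap S$ does not depend on $n$.

The symmetric difference of $A_n$ and $A_j$ is then open and closed in $K$ and misses $S$. It is therefore open and closed in $X$, and so empty. Hence two fixed disjoint compact sets separate $x_n$ from $y_n$ for all large $n$, contradicting $\ell_n\to0$. □

For epigraphs we obtain an extension-theoretic description of the lower–$C^2$ property, in its form with a single constant $\sigma$; compare [4, Theorem 5.1].

**Corollary 6.2.** *Let $f:H\to\mathbb R$ be Lipschitz, and let $X=\operatorname{epi}(f)$. As $\delta\downarrow0$:*

(1) *$e_{\rm aut}(\delta)=1+O(\delta)$ if and only if $f+\sigma\|\cdot\|^2$ is convex for some $\sigma>0$.*

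(2) *$e(\delta)\to1$ if and only if*

$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2+o(\|x-y\|)$$

*uniformly as $\|x-y\|\to0$.*

**Proof.** Let $f$ have rank $K$, and put $\Delta=\big(f(\frac{x+y}2)-\frac{f(x)+f(y)}2\big)_+$. The midpoint of any two points of $X$ lying over $x$ and $y$ is within $\Delta$ of $X$. The two points of the graph are at most $\sqrt{1+K^2}\,\|x-y\|$ apart, and their midpoint is at distance at least $\Delta/\sqrt{1+K^2}$ from $X$. Part 2 now follows from Corollary 5.3.

By Lemma 2.1, $X$ is proximally smooth exactly when $\Delta\le C\|x-y\|^2$ for some $C$. This says that the continuous function $f+4C\|\cdot\|^2$ is midpoint convex, and hence convex. Finally, $X$ is bi-Lipschitz equivalent to a half-space, so it is uniformly locally connected. Theorem 6.1 gives part 1. □
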